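# Oversampled Common Component Analysis for Covariance Matrices and Tensors

Claude

*Autonomous unpublished manuscript*

## Abstract

Common Component Analysis (CCA) represents several covariance matrices in one low-dimensional subspace. We ask how many dimensions an efficient method needs in order to come within a factor $1+\varepsilon$ of the globally optimal squared error at dimension $r$. Earlier guarantees use dimension of order $r/\varepsilon$. For covariance matrices, we show that the spectral initialization of Wang, Banerjee and Boley, taken at any dimension $R\ge r$, is within a factor $1+r^2/R^2$ of that optimum. This factor is asymptotically sharp for the method. For arbitrary tensors compressed in $d\ge2$ modes, we give a successive halving algorithm which needs Tucker ranks of only $O(dr/\varepsilon^{1-1/d})$. Assuming the Small-Set Expansion Hypothesis and $\mathrm P\ne\mathrm{NP}$, no polynomial-time algorithm improves either dependence on $\varepsilon$ by more than a polylogarithmic factor, for any fixed $d$. The results give guarantees for choosing the dimensionality from a prescribed error, and an online algorithm for oversampled CCA.

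## 1 Introduction

Principal Component Analysis answers two questions about a covariance matrix with one eigenvalue decomposition (EVD). It gives the best subspace of each dimension, and the smallest dimension meeting a prescribed error. For several covariance matrices, and for tensors generally, both answers are lost. Optimal subspaces are not nested, and the best low-rank approximation of a tensor is NP-hard to compute [8].

Wang, Banerjee and Boley [18] studied these questions under the name *Common Component Analysis* (CCA). They proposed the leading eigenvectors of $\sum_tX_t^2$, a model they called CCA1, both as an initialization and as a means of choosing the dimensionality. Their bounds place its error within a factor 2 of the global optimum. They left extensions to general tensors and to online data for future work.

In applications the dimensionality is rarely rigid, so it is natural to ask how quickly extra dimensions close the gap to the optimum. Known $(1+\varepsilon)$-approximations of this kind use dimension of order $r/\varepsilon$ in each mode [10, 16]. We show that this rate is not optimal, and we identify the correct exponent under a standard complexity assumption.

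1. **Covariance matrices.** CCA1 at dimension $R\ge r$ has at most $1+r^2/R^2$ times the optimal error at dimension $r$ (Theorem 1). Thus one EVD gives a nested family that serves all $r$ at once, and dimension $\lceil r/\sqrt\varepsilon\,\rceil$ suffices for $0<\varepsilon\le1$.
2. **General tensors.** Without positive semi-definiteness, one-shot truncation can need dimension of order $r/\varepsilon$. Halving the dimensions repeatedly does better. With $d\ge2$ compressed modes and $R>r$, it attains the factor $1+\big(4dr/(R-r)\big)^{d/(d-1)}$ on every tensor (Theorem 2).
3. **Optimality.** Under the Small-Set Expansion Hypothesis and $\mathrm P\neq\mathrm{NP}$, no polynomial-time algorithm improves the exponent $d/(d-1)$, for any fixed $d$ (Theorem 4). For $d=2$ this holds already for rank-one covariance matrices.

The upper bounds need no spectral gap and no noise model.

Section 2 states the problems. Section 3 analyzes CCA1 and discusses earlier work. Section 4 gives algorithms for a given dimensionality, for a given error, and for online data. Section 5 proves the hardness result, and Section 6 concludes.

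**Notation:** Projectors are orthogonal. The symbol $\|\cdot\|_F$ denotes the Frobenius norm, and $A\bullet B=\operatorname{Tr}(A^TB)$. We write $\mathcal X\times_iP$ for the result of applying $P$ to mode $i$ of a tensor. The mode-$i$ Gram matrix is the mode-$i$ unfolding times its transpose, and its rank is the mode-$i$ rank. Eigenvalues are listed in non-increasing order and padded with zeros. In the upper bounds, EVDs and convex projections are treated as exact.

## 2 Problem Formulation

Let $X_1,\dots,X_T\in\mathbb R^{n\times n}$ be positive semi-definite. For $U$ with orthonormal columns, the best approximation of $X_t$ of the form $UY_tU^T$ is $PX_tP$, where $P=UU^T$ [18, Lemma 1]. Hence CCA is the problem

$$E_r^*=\min_{\operatorname{rank}P\le r}E(P),\qquad E(P)=\sum_{t=1}^T\|X_t-PX_tP\|_F^2. \tag{1}$$

Let $M=\sum_tX_t^2$. The CCA1 solution $\Pi_R$ is the projector onto $R$ leading eigenvectors of $M$.

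For symmetric $A,B$, define $\phi(A,B)=\sum_t\operatorname{Tr}(X_tAX_tB)$ and $f(A)=\phi(A,A)$. Then

$$\operatorname{Tr}(MA)=\phi(A,I),\qquad E(P)=f(I)-f(P). \tag{2}$$

**Lemma 1** *The bilinear form $\phi$ has three properties: (a) it is symmetric; (b) $\phi(A,B)\ge0$ for $A,B\succeq0$; (c) $\phi(A,A)\ge0$ for every symmetric $A$.*

*Proof:* Part (a) is cyclicity of the trace. For (b), each summand equals $\|A^{1/2}X_tB^{1/2}\|_F^2$. For (c), each summand equals $\|X_t^{1/2}AX_t^{1/2}\|_F^2$. ■

The general problem is the Tucker decomposition. Let $\mathcal X\in\mathbb R^{n_1\times\cdots\times n_d\times T}$ with $d\ge2$. The last mode indexes the *slices* and is not compressed. For ranks $\mathbf r=(r_1,\dots,r_d)$ with $r_i\ge1$, put

$$E^*_{\mathbf r}=\min_{\operatorname{rank}P_i\le r_i}E(P_1,\dots,P_d),\qquad E(P_1,\dots,P_d)=\|\mathcal X\|_F^2-f(P_1,\dots,P_d), \tag{3}$$

where $f(P_1,\dots,P_d)=\|\mathcal X\times_1P_1\cdots\times_dP_d\|_F^2$. Equivalently, $E^*_{\mathbf r}$ is the squared distance from $\mathcal X$ to the set of tensors with mode-$i$ rank at most $r_i$ for all $i\le d$. The case $d=2$ is the Tucker2 model. The case $T=1$ is the usual Tucker decomposition of order $d$.

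## 3 Analysis of Oversampled CCA

### 3.1 Upper Bounds

We compare CCA1 with an optimal subspace through the sum of the two subspaces. Passing from CCA1 to this sum gains little energy. Passing from the optimal subspace to the sum gains almost as much or more, by Lemma 1(c).

**Theorem 1** *For positive semi-definite $X_1,\dots,X_T$ and all $1\le r\le R\le n$,*

$$E(\Pi_R)\le\Big(1+\frac{r^2}{R^2}\Big)E_r^*.$$

*If $R\ge\sqrt{2nr}$, then $E(\Pi_R)\le E_r^*$.*

*Proof:* By Lemma 1(b), enlarging a projector does not decrease $f$. So let $P$ be an optimal projector of rank exactly $r$. Write $Q=I-P$, $\Pi=\Pi_R$ and $\lambda=\lambda_R(M)$.

Let $J$ project onto the sum of the ranges of $P$ and $\Pi$. Then $B=J-P$ and $C=J-\Pi$ are projectors. Moreover, $C$ is orthogonal to $\Pi$ and has some rank $k\le r$. Put $b=\operatorname{Tr}(MB)$ and $c=\operatorname{Tr}(MC)$. Since $\operatorname{Tr}(MP)$ is at most the sum of the $r$ leading eigenvalues of $M$,

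$$c\le k\lambda,\qquad b=c+\operatorname{Tr}(M\Pi)-\operatorname{Tr}(MP)\ge c+(R-r)\lambda. \tag{4}$$

By Lemma 1(b),

$$f(J)-f(\Pi)=\phi(C,J+\Pi)\le2\phi(C,I)=2c.$$

Let $y\in[0,1]$. Lemma 1(c), applied to $B-yQ$, gives $f(B)\ge2y\phi(B,Q)-y^2f(Q)$. As $\phi(B,P)\ge0$,

$$f(J)-f(P)=f(B)+2\phi(B,P)\ge2y\,\phi(B,Q+P)-y^2f(Q)=2yb-y^2f(Q).$$

Subtracting, and using $f(Q)\le\phi(Q,I)$, we obtain

$$E(\Pi)-E(P)\le2c-2yb+y^2\operatorname{Tr}(MQ). \tag{5}$$

Take $y=r/R$. By (4), $b\ge c+(R-r)c/r=c/y$. Also $\operatorname{Tr}(MQ)\le\phi(Q,I+P)=E(P)$. This proves the first claim.

For the second claim, note that

$$\operatorname{Tr}(MQ)=b+\operatorname{Tr}\big(M(I-J)\big)\le b+(n-R-k)\lambda.$$

Insert this in (5), and then use the bounds (4) on $b$ and $c$, in that order. We get

$$E(\Pi)-E(P)\le\lambda\big[2k(1-y)-2y(R-r)+y^2(n-r)\big]\le\lambda\big[2r-2yR+y^2n\big].$$

At $y=R/n$ the right side equals $\lambda(2r-R^2/n)$. ■

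The proof uses only Lemma 1. It therefore holds for any bilinear form with those three properties, when $M$ and $E$ are defined by (2). We use this in Section 4.3.

### 3.2 Sharpness and the Role of Positivity

**Proposition 1** *For $3\le r\le R$, the supremum of $E(\Pi_R)/E_r^*$ over families of covariance matrices is at least $1+(r-2)/\lceil R^2/r\rceil$. This is $1+(1-o(1))\,r^2/R^2$ as $r\to\infty$, uniformly in $R$.*

*Proof:* Let $m=\lceil R^2/r\rceil$, let $h$ be large, and put $\lambda=1+2h^{-4}$. Take orthonormal vectors $a,c_1,\dots,c_{r-1}$ and an $m$-dimensional space $W$ orthogonal to them. We use two groups of matrices.

- The first consists of $vv^T/\sqrt2$ for $v=ha\pm c_j/h$ and $1\le j<r$.
- The second consists of $\sqrt{\lambda mw_l}\,z_lz_l^T$. The unit vectors $z_l\in W$ and probability weights $w_l$ reproduce the moments of degree at most four of the uniform distribution on the sphere of $W$. Finitely many suffice, by Carathéodory's theorem.

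The matrix $M$ has eigenvalue $(r-1)(h^4+1)$ on $a$, eigenvalue $\lambda$ on $W$, and eigenvalue $1+h^{-4}$ on each $c_j$. So $\Pi_R$ keeps $a$ and $R-1$ dimensions of $W$.

Its error on the first group is at least $2(r-1)$. The second group has energy $\lambda m$, of which $\Pi_R$ captures $\lambda(R^2-1)/(m+2)\le\lambda r$. On the other hand, the span of $a,c_1,\dots,c_{r-1}$ has error $\lambda m$. The ratio is therefore at least $1+(2r-2-\lambda r)/(\lambda m)$. Let $h\to\infty$. ■

Positive semi-definiteness is essential. Take orthonormal vectors $e_l$, $a_i$, $z_{ik}$ with $l\le r$, $i\le R$, $k\le N$, and consider the symmetric slices

$$e_le_l^T\qquad\text{and}\qquad\sqrt{2/N}\,(a_iz_{ik}^T+z_{ik}a_i^T).$$

The total energy is $r+4R$, and $E_r^*\le4R$. For $N>1$, the $R$ leading eigenvectors of $M$ span the $a_i$. Once one mode is truncated to this span, any $R$ dimensions of the other mode capture at most $2R/N$. As $N\to\infty$, the error ratio is at least $1+r/(4R)-o(1)$.

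This example applies to CCA1, to the truncated higher-order SVD (HOSVD) [3], and to its sequentially truncated version [17].

### 3.3 Connections to Related Work

Lemma 1(c) is the positivity behind the Cauchy–Schwarz argument of [18, Theorem 1]. That argument is applied to $\Pi_r$ and $I$, and gives $E(\Pi_r)\le(1+p_1)E_r^*$, where $p_1=\operatorname{Tr}(M\Pi_r)/\operatorname{Tr}M$. We apply it inside the complement of an optimal subspace.

At equal ranks, the HOSVD methods [3, 17] are within a factor $d$ of the optimum. Fahrbach and Ghadiri [4] showed that this is tight for those methods. Song, Woodruff and Zhong [16] and Mahankali, Woodruff and Zhang [10] obtain relative error $1+\varepsilon$ for several tensor formats by sketching. Their dimension per mode is proportional to $r/\varepsilon$, and they aim at input-sparsity running time, which we do not. They also reach rank exactly $r$ in time exponential in a polynomial of $r/\varepsilon$. We know of no earlier polynomial-time guarantee for (3) whose worst-case ranks are independent of the $n_i$ and sublinear in $1/\varepsilon$.

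Several ideas below have precedents. Bounding a discarded eigenvalue by an average of the spectral tail is familiar from matrix sketching [6]. Successive halving resembles greedy peeling for dense subgraphs [1]. The online algorithm follows the conversion of Kakade, Kalai and Ligett [9] and Garber [5]. The hardness proof rests on Raghavendra, Steurer and Tulsiani [14], and on the link between expansion and hypercontractivity developed in [2]. Ghoshal and Lee [7] prove related hardness for dense subhypergraphs.

## 4 Algorithm

### 4.1 General Tensors for a Given Dimensionality

In the last example of Section 3.2, the directions $a_i$ look important because of energy that no small subspace of the other mode can keep. Algorithm 1 detects this by shrinking all modes gradually and recomputing the Gram matrices.

> **Algorithm 1: Successive Halving**
>
> 1. Input: $\mathcal X$ and output ranks $R_1,\dots,R_d$.
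> 2. Let $L\ge0$ be the least integer with $2^LR_i\ge n_i$ for all $i$. Set $\mathcal Y=\mathcal X$ and $P_i=I$.
> 3. For $j=L-1,\dots,0$, and for $i=1,\dots,d$, do the following if $2^jR_i<n_i$:
>    - Replace $P_i$ by the projector onto $2^jR_i$ leading eigenvectors of the mode-$i$ Gram matrix of $\mathcal Y$, chosen in the range of the current $P_i$.
>    - Set $\mathcal Y\leftarrow\mathcal Y\times_iP_i$.
> 4. Output $P_1,\dots,P_d$.

The algorithm uses at most $dL$ EVDs. Suppose all $n_i=n$ and all $R_i$ are equal. If $\mathcal Y$ is stored in the current bases, the costs of the levels decrease geometrically. The total is $O(dn^{d+1}T)$, the same order as one dense HOSVD.

For the analysis, fix $\mathbf r$. For any tensor $\mathcal Y$, let $e(\mathcal Y)$ be its optimal error in (3), and let $g(\mathcal Y)=\|\mathcal Y\|_F^2-e(\mathcal Y)$ be its optimal captured energy.

**Lemma 2** *Let $r_i<s<s'$, and let $\mathcal Y$ have mode-$i$ rank at most $s'$. Let $\Pi$ project onto $s$ leading eigenvectors of its mode-$i$ Gram matrix, with $\Pi=I$ if $s\ge n_i$. Then $\mathcal Y'=\mathcal Y\times_i\Pi$ satisfies*

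$$0\le g(\mathcal Y)-g(\mathcal Y')\le\frac{r_i}{s}\,e(\mathcal Y),\qquad\frac{s-r_i}{s'-r_i}\,e(\mathcal Y)\le e(\mathcal Y')\le e(\mathcal Y).$$

*Proof:* Let $G$ be the Gram matrix, with eigenvalues $\lambda_l$. By the Eckart–Young theorem,

$$\sum_{l>r_i}\lambda_l\le e(\mathcal Y). \tag{6}$$

Take projectors $P_1,\dots,P_d$ of ranks at most $\mathbf r$. Let $N$ be the mode-$i$ Gram matrix of $\mathcal Y$ after the projectors of the other modes are applied, so that $0\preceq N\preceq G$. The captured energy is $\operatorname{Tr}(NP_i)$ for $\mathcal Y$ and $\operatorname{Tr}(N\Pi P_i\Pi)$ for $\mathcal Y'$.

Let $A$ and $C$ project onto the ranges of $\Pi P_i$ and $(I-\Pi)P_i$. Both have rank at most $r_i$, and

$$\Pi P_i\Pi\preceq A=\Pi A\Pi,\qquad P_i\preceq A+C.$$

The first relation gives $g(\mathcal Y')\le g(\mathcal Y)$. Together, the two relations give

$$\operatorname{Tr}(NP_i)\le\operatorname{Tr}(NA)+\operatorname{Tr}(GC)\le g(\mathcal Y')+\lambda_{s+1}+\dots+\lambda_{s+r_i}.$$

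These $r_i$ eigenvalues are the smallest of the $s$ numbers $\lambda_{r_i+1},\dots,\lambda_{r_i+s}$. By (6), their sum is at most $(r_i/s)e(\mathcal Y)$. Maximizing over the projectors proves the bounds on $g$.

Applying $\Pi$ to a best approximation of $\mathcal Y$ increases none of its mode ranks. Hence $e(\mathcal Y')\le e(\mathcal Y)$. Finally, $g(\mathcal Y')\le g(\mathcal Y)$ and (6) give

$$e(\mathcal Y)-e(\mathcal Y')\le\sum_{l=s+1}^{s'}\lambda_l\le\frac{s'-s}{s'-r_i}\,e(\mathcal Y).\qquad■$$

Thus a truncation can damage the best rank-$\mathbf r$ solution only when the current tensor has substantial energy outside that solution. A definite share of this energy survives all later truncations. It pays for the damage done at the last levels.

**Theorem 2** *Let $d\ge2$ and $1\le r_i<R_i$ for all $i$. On every tensor, the output of Algorithm 1 satisfies*

$$E(P_1,\dots,P_d)\le\left[1+\Big(4d\max_i\frac{r_i}{R_i-r_i}\Big)^{d/(d-1)}\right]E^*_{\mathbf r}.$$

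*In particular, $R_i=r_i+\lceil4dr_i/\varepsilon^{1-1/d}\rceil$ gives the factor $1+\varepsilon$. If $n_i=n$, $r_i=r$ and $R_i=R\ge r+4r^{1/d}n^{1-1/d}$ for all $i$, then the error is at most $E^*_{\mathbf r}$.*

*Proof:* Let $x=\max_ir_i/R_i<1$. Let $e_j,g_j$ be the values of $e,g$ after level $j$, and let $e_L,g_L$ be their values at $\mathcal X$. Thus $e_L=E^*_{\mathbf r}$.

At level $j$, Lemma 2 applies to each mode with $s=2^jR_i$ and $s'=2s$. It gives

$$g_{j+1}-g_j\le dx\,2^{-j}e_{j+1},\qquad e_j\le E^*_{\mathbf r}. \tag{7}$$

Its lower bounds on $e$ telescope over the levels $j-1,\dots,0$, giving

$$e_j\le e_0\prod_{i=1}^d\frac{2^jR_i-r_i}{R_i-r_i}\le\frac{2^{jd}}{(1-x)^d}\,e_0. \tag{8}$$

The projectors in each mode are nested, so the final tensor is $\mathcal X\times_1P_1\cdots\times_dP_d$. Its energy is $g_0+e_0$. Therefore

$$E(P_1,\dots,P_d)-E^*_{\mathbf r}=\sum_{j=0}^{L-1}(g_{j+1}-g_j)-e_0. \tag{9}$$

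Define $a>0$ by $a^{d-1}=(1-x)^d/(4dx)$, and let $m=\max\{0,\lfloor\log_2a\rfloor\}$. Then $2^m>a/2$. We split the sum in (9) at $m$.

If $m=0$, there are no terms with $j<m$. Otherwise $2^m\le a$, and by (7) and (8) those terms total at most

$$\frac{2dx\,e_0}{(1-x)^d}\sum_{j=0}^{m-1}2^{(j+1)(d-1)}\le\frac{4dx\,2^{m(d-1)}}{(1-x)^d}\,e_0\le e_0.$$

They are cancelled by the last term of (9). By (7), the terms with $j\ge m$ total at most

$$2dx\,2^{-m}E^*_{\mathbf r}\le\frac{4dx}{a}E^*_{\mathbf r}=\Big(\frac{4dx}{1-x}\Big)^{d/(d-1)}E^*_{\mathbf r}.$$

This proves the main bound.

Under the last hypothesis, $(R-r)^d\ge4^drn^{d-1}\ge4dr(2n)^{d-1}$. This says $a\ge2n/R$. Hence $2^mR>n$, so $L\le m$ and there are no terms with $j\ge m$. ■

### 4.2 Choosing the Dimensionality for a Given Error

Following [18], the approximate relative error (ARE) is $E$ divided by the total energy. Given $0<\delta<1$, let $r^*$ be the least dimension at which the global optimum has ARE at most $\delta$. For tensors, we take all $n_i=n$ and the same rank in every compressed mode.

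**Corollary 1** *Let $0<\varepsilon\le1$.*

*(a) For covariance matrices, the least $R$ for which $\Pi_R$ has ARE at most $(1+\varepsilon)\delta$ is at most $\lceil r^*/\sqrt\varepsilon\,\rceil$. The least $R$ with ARE at most $\delta$ is at most $\lceil\sqrt{2nr^*}\,\rceil$.*

*(b) For tensors, one run of Algorithm 1 with all $R_i=1$ produces a nested family of solutions. One of them has ARE at most $(1+\varepsilon)\delta$ and dimension at most $2r^*(1+4d/\varepsilon^{1-1/d})$. One of them has ARE at most $\delta$ and dimension at most $2r^*+8(r^*)^{1/d}n^{1-1/d}$.*

*Proof:* Part (a) follows from Theorem 1, since $\Pi_n$ has error zero. For (b), the state after level $j$ is an output of Algorithm 1 for $R_i=2^j$. Apply Theorem 2, rounding the required rank up to a power of two. ■

The rule of [18] chooses the least dimension with $p_1\ge\sqrt{1-\delta}$, and has no such guarantee. For a single matrix with $X^2=\operatorname{diag}\big(1-\delta,\frac{\delta}{n-1},\dots,\frac{\delta}{n-1}\big)$ and fixed $\delta\le1/2$, it selects $\Omega(n)$ dimensions although $r^*=1$.

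### 4.3 Online CCA

Suppose a fixed sequence of covariance matrices with $\|X_t\|_F\le1$ is revealed one at a time, and $T$ is known. A projector $P_t$ must be chosen before $X_t$ is seen.

**Theorem 3** *Let $1\le r\le R\le n$. A randomized algorithm, using $\operatorname{poly}(n,T)$ EVDs and semidefinite programs of polynomial size, chooses rank-$R$ projectors with*

$$\mathbb E\sum_t\|X_t-P_tX_tP_t\|_F^2\le\Big(1+\frac{r^2}{R^2}\Big)E_r^*+5r\sqrt T.$$

Since $E_r^*\le T$, the expected regret against the best $r$-dimensional subspace is at most $6r\sqrt T$ once $R^2\ge r\sqrt T$.

*Proof:* Let $\mathcal K$ be the set of $n^2\times n^2$ matrices $G\succeq0$ with $\operatorname{Tr}G\le1$ for which the form $(A,B)\mapsto G\bullet(A\otimes B)$ satisfies Lemma 1(a) and (c). Property (b) is then automatic. The set $\mathcal K$ is described by semidefinite constraints, lies in the Frobenius unit ball, and contains $F_t=\operatorname{vec}(X_t)\operatorname{vec}(X_t)^T$.

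For $G\in\mathcal K$, let $\Pi(G)$ be the rank-$R$ CCA1 solution of its form. Put $\alpha=1+r^2/R^2$ and $Z^*=P\otimes P$, where $P$ has rank $r$ and is optimal for the whole sequence. By Theorem 1,

$$G\bullet\big(I-\Pi(G)\otimes\Pi(G)\big)\le\alpha\,G\bullet(I-Z^*). \tag{10}$$

Set $\zeta=1/\sqrt T$ and $\eta=r/\sqrt T$. Maintain a matrix $Z$, initially zero. In each round, run $N$ steps of projected online gradient ascent on $\mathcal K$. At the iterate $G_k$, use the reward $G\mapsto G\bullet D_k$, where

$$D_k=I-\Pi(G_k)\otimes\Pi(G_k)-\alpha(I-Z).$$

Here $\|D_k\|_F\le\Lambda:=3n+2\|Z\|_F$, so $N=O(\Lambda^2/\zeta^2)$ steps give average regret at most $\zeta$ [19].

If some step has $G_k\bullet D_k>\alpha\zeta$, replace $Z$ by $Z-\zeta G_k$ and restart the $N$ steps. In that case (10) gives $G_k\bullet(Z-Z^*)>\zeta$. So the replacement lowers $\|Z-Z^*\|_F^2$ by at least $\zeta^2$.

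When $N$ steps finish without a restart, we have $\frac1N\sum_kG\bullet D_k\le3\zeta$ for every $G\in\mathcal K$. Call the current matrix $Z_t$, and play $\Pi(G_k)$ for a uniformly random $k$. The expected loss is at most $\alpha F_t\bullet(I-Z_t)+3\zeta$. After seeing $X_t$, set $Z=Z_t+\eta F_t$.

This update raises $\|Z-Z^*\|_F^2$ by at most $2\eta F_t\bullet(Z_t-Z^*)+\eta^2$. The initial value is $r^2$, so

$$\sum_tF_t\bullet(Z^*-Z_t)\le\frac{r^2}{2\eta}+\frac{\eta T}2=r\sqrt T.$$

The total expected loss is therefore at most $\alpha E_r^*+2r\sqrt T+3\sqrt T$.

Finally, $\|Z-Z^*\|_F\le r+\eta T$ throughout. Hence $N$ and the total increase of $\|Z-Z^*\|_F^2$ are polynomially bounded, and so is the number of restarts. ■

## 5 Hardness Results

The Small-Set Expansion Hypothesis (SSEH) [13] asserts that for every $\eta>0$ there is $\delta>0$ for which the following two cases are NP-hard to distinguish. In the first, a given graph has a set of volume $\delta$ with edge expansion at most $\eta$. In the second, every set of volume $\delta$ has expansion at least $1-\eta$.

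**Theorem 4** *Assume SSEH and fix $d\ge2$. There is a constant $c_d$ such that the following holds for every sufficiently large integer $\beta$. Suppose a polynomial-time algorithm, given a rational tensor and $r$, returns subspaces of dimension at most $\beta r$ with error at most*

$$\Big(1+\frac{\beta^{-d/(d-1)}}{(\ln\beta)^{c_d}}\Big)E^*_{(r,\dots,r)}.$$

*(a) If it does so whenever all slices have the form $v^{\otimes d}$, then $\mathrm P=\mathrm{NP}$. For $d=2$, the same holds for the CCA problem (1).*

*(b) If $d\ge3$ and it does so whenever $T=1$, then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

The rank $r$ grows with the instance, as it must in view of [10, 16].

### 5.1 Expansion and Smoothing

For a weighted undirected graph on $V$ without isolated vertices, let $H$ be its random walk operator and $\mu$ its stationary measure. Expectations, inner products and norms $\|\cdot\|_p$ of functions on $V$ refer to $\mu$.

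**Lemma 3 ([14, Theorem 3.5])** *Assume SSEH. There is an absolute constant $\kappa\in(0,1)$ such that, for every integer $q\ge2$ and every $\gamma>0$, the following cases are NP-hard to distinguish.*

- *YES: some $S\subseteq V$ has $\mu(S)=1/q$ and $\langle1_S,H1_S\rangle\ge\mu(S)/2$.*
- *NO: every $S\subseteq V$ has $\langle1_S,H1_S\rangle\le\mu(S)^{1+\kappa}+\gamma$.*

This is the cited theorem with its noise parameter fixed to a small constant. Its NO case is stated in terms of the Gaussian noise stability $\Gamma_\rho(\mu(S))$, which is at most $\mu(S)^{2/(1+\rho)}$ by Gaussian hypercontractivity [12].

**Lemma 4** *There are absolute constants $p\in(1,2)$ and $C_1\ge1$ with the following property. Let $t\ge1$ be an integer and $\ell=2(2/p)^t$. In the NO case, every $u:V\to[0,1]$ satisfies*

$$\|H^{2t}u\|_\ell\le C_1^2\,(\mathbb Eu)^{1-1/\ell}+o(1).$$

*Here $o(1)$ tends to zero as $\gamma\to0$ for fixed $t$, uniformly in the graph and in $u$.*

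*Proof:* Put $a=(1+\kappa)/(2+\kappa)>1/2$, and fix $p\in(1/a,2)$. Suppose $\mu(S)\le\mu(S')$. The NO condition for $S\cup S'$ gives

$$\langle1_S,H1_{S'}\rangle\le\min\{\mu(S),\,4\mu(S')^{1+\kappa}\}+\gamma\le4\big(\mu(S)\mu(S')\big)^a+\gamma.$$

The two ends are symmetric in $S$ and $S'$, so the bound holds for all pairs. By Markov's inequality,

$$\int_0^1\mu(u>s)^a\,ds\le\int_0^\infty\min\{1,\|u\|_p^p/s^p\}^a\,ds=\frac{pa}{pa-1}\|u\|_p.$$

Integrating over the level sets of $w,u:V\to[0,1]$ gives $\langle w,Hu\rangle\le C_0\|w\|_p\|u\|_p+\gamma$, with $C_0\ge1$ absolute. Taking $w=Hu$ and using $\|w\|_p\le\|w\|_2$, we get

$$\|Hu\|_2\le C_0\|u\|_p+\sqrt\gamma.$$

For $s\ge1$, Jensen's inequality gives $(Hu)^s\le H(u^s)$. Hence $\|Hu\|_{2s}\le C_0^{1/s}\|u\|_{ps}+o(1)$. Use this successively for $s=(2/p)^k$ with $k=1,\dots,t$. With $C_1=C_0^{p/(2-p)}$, we obtain

$$\|H^tu\|_\ell\le C_1\|u\|_2+o(1). \tag{11}$$

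Now let $w=H^tu$ and $\ell'=\ell/(\ell-1)$. By Hölder's inequality and (11),

$$\|w\|_2^2=\langle u,H^tw\rangle\le\|u\|_{\ell'}\big(C_1\|w\|_2+o(1)\big).$$

Thus $\|w\|_2\le C_1\|u\|_{\ell'}+o(1)$. Apply (11) to $w$, and note that $\|u\|_{\ell'}\le(\mathbb Eu)^{1-1/\ell}$. ■

### 5.2 Proof of Theorem 4

**Parameters.** Let $t\ge1$ be the least integer with $\ell=2(2/p)^t\ge d\ln\beta$. Put

$$\theta=4^{-td},\qquad K=12dC_1^2,\qquad q=\Big\lceil\big(4(K\beta)^d/\theta\big)^{1/(d-1)}\Big\rceil,\qquad\Delta=\theta/q.$$

Then $(K\beta/q)^d\le\Delta/4$. Since $t=O_d(\ln\ln\beta)$, for a suitable $c_d$ and all large $\beta$ we have

$$q\le\beta^3,\qquad\Delta/3\ge\beta^{-d/(d-1)}(\ln\beta)^{-c_d}.$$

Take an instance of Lemma 3 with this $q$, and with $\gamma$ sufficiently small in terms of $d$ and $\beta$. Write $W=H^{2t}$.

**Construction.** Give each vertex $w$ a block of $n_w=\lceil q|V|\mu(w)\rceil$ coordinates. Let $n=\sum_wn_w\le2q|V|$ and $r=2|V|$. For $v\in V$ and a coordinate $a$ in the block of $w$, put $b_v(a)=W(v,w)/n_w$. Each $b_v$ is a probability vector.

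Let $\Sigma$ be a $2d$-wise independent family of unbiased sign vectors in $\{\pm1\}^n$. Such a family of size $n^{O(d)}$ can be built in polynomial time [11]. For $v\in V$ and $\sigma\in\Sigma$, define the unit vector $\xi_{v,\sigma}$ by $\xi_{v,\sigma}(a)=\sigma_a\sqrt{b_v(a)}$. The slices are

$$\sqrt{\mu(v)/|\Sigma|}\;\xi_{v,\sigma}^{\otimes d}.$$

The total energy is 1, and

$$f(P_1,\dots,P_d)=\mathbb E_{v,\sigma}\prod_{i=1}^d\|P_i\xi_{v,\sigma}\|^2. \tag{12}$$

**YES case.** Let $P$ be the coordinate projector onto the blocks of $S$. Its rank is at most $q|V|\mu(S)+|V|=r$, and $\|P\xi_{v,\sigma}\|^2=(W1_S)(v)$.

Jensen's inequality for the spectral measure of $H$ gives $\langle1_S,W1_S\rangle\ge4^{-t}\mu(S)$. A second application, to the average over $S$, gives

$$f(P,\dots,P)=\mathbb E(W1_S)^d\ge4^{-td}\mu(S)=\Delta.$$

**NO case.** Let $P_1,\dots,P_d$ be any projectors of rank at most $\beta r$. Let $u_i(w)\in[0,1]$ be the average diagonal entry of $P_i$ on the block of $w$. Then

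$$\mathbb Eu_i\le\frac{\beta r}{q|V|}=\frac{2\beta}q,\qquad\mathbb E_\sigma\|P_i\xi_{v,\sigma}\|^2=(Wu_i)(v).$$

We have $\ell\ge d$ and $2\beta/q\ge\beta^{-2}\ge\exp(-\ell)$. Hence $(2\beta/q)^{1-1/\ell}\le6\beta/q$, and Lemma 4 gives

$$\|Wu_i\|_d\le6C_1^2\beta/q+o(1). \tag{13}$$

For independent signs and vectors $z_a$, Khintchine's inequality states that

$$\mathbb E\Big\|\sum_a\sigma_az_a\Big\|^{2d}\le(2d-1)^d\Big(\sum_a\|z_a\|^2\Big)^d.$$

This follows from the scalar case [12] by Minkowski's inequality. The left side involves a polynomial of degree $2d$ in the signs, so the inequality also holds for $\Sigma$. Applying Hölder's inequality to (12), we obtain for small $\gamma$

$$f(P_1,\dots,P_d)\le(2d)^d\prod_i\|Wu_i\|_d\le(K\beta/q)^d+o(1)\le\Delta/3.$$

**Part (a).** Round the vectors generating the slices to polynomially many bits, so that every value of $E$ changes by at most $\Delta/100$. The slices keep the form $v^{\otimes d}$.

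In the YES case, the assumed algorithm returns error at most $(1+\Delta/3)(1-0.99\Delta)<1-\Delta/2$. In the NO case, every admissible output has error at least $1-\Delta/3-\Delta/100>1-\Delta/2$. Evaluating the output distinguishes the two cases.

For $d=2$, the slices are covariance matrices and the YES solution uses the same projector in both modes. So the argument also covers (1).

**Part (b).** Multiply $r$ and every block size $n_w$ by an integer $k$, and redefine $b_v$ accordingly. Now $n\le2kq|V|$. For $\mathbf a=(a_1,\dots,a_d)$, put

$$\omega(\mathbf a)=\mathbb E_v\prod_ib_v(a_i)\le k^{-d},\qquad\mathcal X_{\mathbf a}=\tau_{\mathbf a}\sqrt{\omega(\mathbf a)},$$

where the $\tau_{\mathbf a}$ are independent uniform signs. This tensor has $T=1$ and energy 1. For fixed projectors,

$$\mathbb E_\tau f(P_1,\dots,P_d)=\mathbb E_v\prod_i(Wu_i)(v).$$

In the YES case this is at least $\Delta$ at the coordinate projectors. In the NO case it is at most $\Delta/3$ for all projectors of rank at most $\beta r$, by (13) and Hölder's inequality. It remains to show that $f$ is uniformly close to its mean.

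For fixed projectors, $f=\tau^TA\tau$, where $A\succeq0$ has trace at most 1 and spectral norm at most $k^{-d}$. Thus $\|A\|_F^2\le k^{-d}$. For $0<\zeta\le1$, the Hanson–Wright inequality [15] gives

$$\Pr\big(|f-\mathbb E_\tau f|>\zeta\big)\le2\exp(-c\zeta^2k^d)$$

with an absolute $c>0$.

The projectors on $\mathbb R^n$ have a $\zeta$-net in spectral norm of size at most $(3/\zeta)^{n^2}$. Moving all $d$ projectors to the net changes each of $f$ and $\mathbb E_\tau f$ by at most $d\zeta$. Take $\zeta=\Delta/(200(2d+1))$. By a union bound, $|f-\mathbb E_\tau f|\le\Delta/200$ for all projectors, except with probability at most

$$2\exp\big(4dk^2q^2|V|^2\ln(3/\zeta)-c\zeta^2k^d\big).$$

Since $d\ge3$, some $k=O_{d,\beta}(|V|^2)$ makes this less than $1/3$. Round the entries so that every value of $E$ changes by at most a further $\Delta/200$. The test of part (a) then gives a bounded-error randomized algorithm for an NP-hard problem. ■

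## 6 Conclusions

We have studied how many extra dimensions make up for not solving CCA or the Tucker problem to global optimality. For covariance matrices, a single EVD attains the factor $1+r^2/R^2$. For tensors with a fixed number $d\ge2$ of compressed modes, successive halving attains the factor $1+\varepsilon$ with ranks $O(r/\varepsilon^{1-1/d})$. Under SSEH and $\mathrm P\ne\mathrm{NP}$, these rates are optimal for polynomial time up to polylogarithmic factors.

We have not determined those logarithmic factors or the best constant in Theorem 2. The corresponding question for tensor trains and hierarchical formats is also open. There, projecting a low-rank solution at one node can raise its ranks at other nodes, so Lemma 2 does not apply directly.
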